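# Trustworthy Consensus on Large Networks: The Green's Function Sets the Attack Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus algorithm of Akgün, Aydın, Gil and Nedić excludes a neighbor whose accumulated trust falls too far below that of the best neighbor. Its analysis requires an attacker's expected trust deficit to exceed the threshold by a margin of $\sqrt{(1+\epsilon)t\ln t}$. We ask which margin the consensus value actually needs. We assume bounded degrees, regularly growing margins, and trust observations that are independent and identically distributed outside attacks. As in the original model, malicious agents may send false values in any round. For the original threshold, we determine the worst-case expected deviation on every such network, up to network-independent factors and an additive $O(T_0^{-\epsilon})$, where $T_0$ is the observation window. The answer is expressed through the Green's function of the nominal weights. On a fixed network the critical margin has order $\sqrt{t\ln\ln t}$. For a guarantee uniform over networks, the original margin is sharp, including its constant when the observations are fair coins. On rings, tori and expanders where every agent hears an attacker, the required window jumps from bounded to polynomial in the network size at a margin that depends on the geometry.

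## I. Introduction

Averaging protocols are fragile, since an agent that keeps reporting a fixed value eventually draws the whole network to it. Stochastic trust observations, obtained from the physical channel, let legitimate agents learn which neighbors to ignore [2].

Akgün, Aydın, Gil and Nedić [1] extend this approach to attack rates that vanish over time. Each agent keeps the neighbors whose accumulated trust is within $\xi_t$ of the best one. The expected deficit of an attacker is assumed to exceed $\xi_t$ by $\sqrt{(1+\epsilon)t\ln t}$. This margin is chosen to make the misclassification probabilities summable. The resulting deviation bound grows at least cubically with the number of legitimate agents.

Is summability a real requirement, or only a feature of the proof? Two effects compete. Errors come in long episodes, so a sum over rounds counts each episode many times. On the other hand, a large network contains many episodes at once, and each spreads false values for as long as it lasts.

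We show that the balance is struck by the Green's function $G_i(r)$, the expected number of visits of the nominal random walk to its starting agent $i$ within $r$ steps. If an error has probability $q$ and lasts about $\tau$ rounds, its cost per round is of order $q/G_i(\tau)$. Under the assumptions of Section II, and for the threshold of [1], our contributions are as follows.

1) *Deviation on every network:* We give upper and lower bounds on the worst-case expected deviation for every placement of the attackers. They match up to constants and an additive $O(T_0^{-\epsilon})$ (Theorem 1).

2) *Fixed networks:* The deviation vanishes as $T_0\to\infty$ exactly when a Kolmogorov–Erdős type series converges (Corollary 1).

3) *Uniform guarantees:* The deviation vanishes uniformly over networks of degree at most $d$, for $d\ge4$, exactly when the worst-case probabilities of trusting an attacker are summable (Corollary 2).

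4) *A phase transition:* Suppose that every agent hears an attacker and trusts it with probability $t^{-\theta}$, up to logarithms. The critical exponent is $1/2$ on rings and $1$ on tori and expanders. Below it, the attacker is still eventually detected. Yet it takes over a large network of $n$ agents unless $T_0$ reaches order $n^{1/\theta}$, up to an explicit logarithmic factor (Theorem 2 and Corollary 3).

### A. Related Work

The trust-based protocol and its deviation analysis originate with Yemini et al. [2]. Attack rates bounded away from zero are treated in [3], and [4] replaces the observation window by a confidence parameter. These works and [1] bound the deviation from above. We know of no earlier lower bound for the algorithm of [1], or of a criterion that depends on the network geometry.

Several of our tools are classical. Absorbed random walks describe the influence of stubborn agents in [5], and survival among random traps is commonly studied through the range of the walk [6]. A threshold analogous to our exponent $1/2$ appears for a target among evanescent traps on the line [7]. Here the traps are created by the detector, and they can disappear and return. To control these returns we adapt the blocking argument for the law of the iterated logarithm [8].

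## II. Consensus Dynamics with Malicious Agents

### A. Notation

Rounds are numbered from $1$, so round $t$ is time $t-1$ in [1]. The positive constants $c,C$ may change from line to line, and $t_1$ is a sufficiently large constant. They depend only on the parameters $d,\kappa,\Delta,H,\epsilon$ and the observation law introduced below. They do not depend on the network, the attack or $T_0$. We write $a\asymp b$ if $cb\le a\le Cb$.

### B. Consensus and Trusted Neighborhoods

The agents of a finite undirected graph are divided into a legitimate set $\mathcal L$ and a malicious set $\mathcal M$. Agent $i\in\mathcal L$ has neighbor set $\mathcal N_i$, containing $k_i$ legitimate agents. It is *exposed* if it has a malicious neighbor, and $S$ denotes the set of exposed agents.

**Assumption 1.** The subgraph induced by $\mathcal L$ is connected, $n=|\mathcal L|\ge2$, and $|\mathcal N_i|\le d$ for all $i\in\mathcal L$.

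Malicious degrees are unrestricted, so one attacker may expose every agent.

Agent $i$ receives trust observations $\alpha_{ij}(t)\in[0,1]$. Algorithm 1 of [1] computes
$$\beta_{ij}(t)=\sum_{s=1}^t\alpha_{ij}(s),\qquad \hat{\mathcal N}_i(t)=\Big\{j\in\mathcal N_i:\ \max_{j'\in\mathcal N_i}\beta_{ij'}(t)-\beta_{ij}(t)\le\xi_t\Big\}.$$
Each trusted neighbor gets weight $w_{ij}(t)=1/\max\{|\hat{\mathcal N}_i(t)|+1,\kappa\}$. Other neighbors get weight zero, and $w_{ii}(t)$ is the remainder. Starting from $x_i(T_0)=x_i(0)$, the legitimate agents update by
$$x_i(t+1)=w_{ii}(t)x_i(t)+\sum_{j\in\mathcal N_i}w_{ij}(t)x_j(t),\qquad t\ge T_0. \tag{1}$$
All values lie in $[-\eta,\eta]$. As in [1], malicious values are otherwise arbitrary, also in rounds without an attack.

Agent $i$ *errs* at $t$ if $\hat{\mathcal N}_i(t)\ne\mathcal N_i\cap\mathcal L$. Let $T_f\le\infty$ be the first round from which no agent errs. The nominal matrix $\bar W$ consists of the weights used when no agent errs. It is irreducible and reversible, and $\bar W_{ii}\ge1/(d+1)$. Let $\nu$ be its stationary distribution, and define
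$$G_i(r)=\sum_{0\le s\le r}[\bar W^s]_{ii}.$$
From any initial law, the expected number of visits to $i$ in $\lfloor r\rfloor+1$ consecutive rounds is at most $G_i(r)$. Hence
$$\nu_i r\le G_i(r)\le r+1,\qquad G_i(Kr)\le KG_i(r)\quad(K=1,2,\dots). \tag{2}$$

### C. Attack and Trust Models

Let $f_m(t)\in\{0,1\}$ indicate an attack by $m\in\mathcal M$. Let $p_m(t)$ be a deterministic lower bound on the probability of this attack given the earlier decisions of $m$.

**Assumption 2.** There are mutually independent variables $a_{ij}(t),a'_{im}(t)\in[0,1]$ with the following properties.

1. The $a_{ij}(t)$ have a common law with mean $E_{\mathcal L}$ and variance $\sigma^2>0$.
2. We have $\mathbb E a'_{im}(t)\le E_{\mathcal M}$, and $\Delta:=E_{\mathcal L}-E_{\mathcal M}>0$.
3. The observation $\alpha_{ij}(t)$ equals $a'_{ij}(t)$ if $j$ attacks at $t$, and $a_{ij}(t)$ otherwise.
4. The variables of round $t$ are independent of the past and the decisions of round $t$, taken together.

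Attacks may be coordinated and may react to all past observations. The independence across links, also used in [2] and [4], and the common law are stronger than the assumptions of [1]. Note that $\sigma^2\le1/4$.

A *scale* is a function $h:[1,\infty)\to[1,\infty)$ with
$$h(1)^2\le H,\qquad 0\le h(t)^2-h(s)^2\le H\ln(t/s)\quad(t\ge s).$$
Multiples of $\sqrt{\ln t}$ and $\sqrt{\ln\ln t}$ are scales once they are made constant on an initial interval.

**Assumption 3.** There are scales $g,h$ such that $\xi_t=\sigma\sqrt t\,g(t)$ and
$$\Delta\sum_{s=1}^tp_m(s)\ \ge\ \xi_t+\sigma\sqrt t\,h(t)\qquad(m\in\mathcal M,\ t\ge T_0). \tag{3}$$

We call $\sigma\sqrt t\,h(t)$ the *margin*. The threshold condition of [1] is
$$\xi_t\ge\sqrt{(1+\epsilon)\,t\ln t},\qquad\epsilon>0. \tag{4}$$
Assumptions 1–3 hold throughout, while (4) is used only where stated.

Write the right side of (3) as $\Delta F(t)$. Then $F(t)=O(\sqrt{t\ln t})$, and its increments are nonnegative and tend to zero. So there are probabilities $p(t)$ with $\sum_{s\le t}p(s)=F(t)$ for all $t\ge t_1$. In the *minimal attack*, the malicious agents attack independently with these probabilities, $\mathbb Ea'_{im}(t)=E_{\mathcal M}$, and every malicious value equals $\eta$.

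We study
$$\mathrm{Dev}=\max_{i\in\mathcal L}\limsup_{t\to\infty}|x_i(t)-\nu^\top x_{\mathcal L}(0)|,\qquad D(T_0)=\sup\frac{\mathbb E\,\mathrm{Dev}}{\eta}.$$
The supremum is over all initial values and all attacks allowed by Assumptions 2 and 3. By Markov's inequality, $\mathrm{Dev}\le\eta D(T_0)/\delta$ with probability at least $1-\delta$.

## III. Analysis

We first replace aggregate trust by Brownian motion and describe the episodes in which an attacker is trusted. We then count the episodes met by a random walk and convert this count into deviation bounds. Unless stated otherwise, $T_0\ge t_1$.

### A. Preliminary Results

We use the Komlós–Major–Tusnády theorem [9]. The partial sums $S_t$ of bounded, centered, i.i.d. variables of variance $\sigma^2$ can be coupled with a standard Brownian motion $B$ so that
$$\mathbb P\Big(\max_{s\le t}|S_s-\sigma B(s)|>C\ln t+y\Big)\le Ce^{-cy}\qquad(y\ge0).$$
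Applying it separately to each sequence $a_{ij}(\cdot)-E_{\mathcal L}$ gives independent Brownian motions $B_{ij}$.

**Lemma 1.** For $i\in\mathcal L$ and $t\ge T_0$, there is an event $\mathcal E_i(t)$ of probability at least $1-C\exp(-t^{1/20})$ on which
$$|\beta_{il}(t)-tE_{\mathcal L}-\sigma B_{il}(t)|\le\tfrac\sigma2t^{1/3}\qquad(l\in\mathcal N_i\cap\mathcal L),$$
$$\beta_{im}(t)-tE_{\mathcal L}-\sigma B_{im}(t)+\Delta F(t)\le\tfrac\sigma2t^{1/3}\qquad(m\in\mathcal N_i\cap\mathcal M).$$
Under the minimal attack, the second bound holds in absolute value.

*Proof.* In view of the coupling, it suffices to control
$$R=\sum_{s\le t}f_m(s)\big(a'_{im}(s)-a_{im}(s)\big).$$
The count $K=\sum_{s\le t}f_m(s)$ stochastically dominates a sum of independent Bernoulli variables with total mean $F(t)$. Thus $K\ge F(t)-t^{0.3}$ except with probability $\exp(-t^{0.6}/(2F(t)))$.

Hoeffding's lemma, applied round by round, gives
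$$\mathbb E\exp\big(\lambda R+(\lambda\Delta-\lambda^2/2)K\big)\le1\qquad(\lambda>0).$$
Take $\lambda=t^{-1/4}$. Then $R\le-(\Delta-\lambda/2)K+t^{0.3}$ except with probability $\exp(-t^{1/20})$. Together these bounds give $R\le-\Delta F(t)+Ct^{0.3}$.

Under the minimal attack, $R$ is a sum of independent bounded terms. Its mean is $-\Delta F(t)$ and its variance is at most $F(t)$. Bernstein's inequality gives the two-sided bound. ∎

Put $Z_{im}(t)=B_{im}(t)-\max_{l\in\mathcal N_i\cap\mathcal L}B_{il}(t)$. A neighbor with maximal aggregate trust is always trusted, so the following hold on $\mathcal E_i(t)$.

- **(E1)** If $i$ trusts $m\in\mathcal M$, then $Z_{im}(t)\ge\sqrt t\,h(t)-t^{1/3}$.
- **(E2)** If $i$ errs but trusts no malicious neighbor, then $B_{il}(t)-B_{il'}(t)>\sqrt t\,g(t)-t^{1/3}$ for two legitimate neighbors $l,l'$.
- **(E3)** Under the minimal attack, if $Z_{im}(t)\ge\sqrt t\,h(t)+t^{1/3}$, then $i$ trusts some malicious neighbor.

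Now fix $1\le k\le d$ and independent standard Brownian motions $B_0,\dots,B_k$. Define
$$Z=B_0-\max_{1\le l\le k}B_l,\qquad Q(u)=\mathbb P(Z(1)\ge u),\qquad q_k(u)=u^{-k}\exp\Big(-\frac{ku^2}{2(k+1)}\Big).$$

**Lemma 2.** Let $u\ge1$, $y\ge0$ and $M=\max_{1\le l\le k}(B_0(1)-B_l(1))$. Then

(a) $Q(u)\asymp q_k(u)$;

(b) $Q(u-y)\le Ce^{(k+1)uy}Q(u)$;

(c) $\mathbb P(M\ge u+y\mid Z(1)\ge u)\le Ce^{-uy/(k+1)}$.

*Proof.* The vector $(B_0(1)-B_l(1))_l$ has covariance $\Sigma=I+\mathbf 1\mathbf 1^\top$, and $\Sigma^{-1}\mathbf 1=\mathbf 1/(k+1)$. Its density at $u\mathbf 1+v$ is a constant times
$$\exp\Big(-\frac{ku^2}{2(k+1)}-\frac{u\,\mathbf 1^\top v}{k+1}-\frac{v^\top\Sigma^{-1}v}{2}\Big).$$
Integrating over $[0,1/u]^k$ gives the lower bound in (a). Dropping the last term and integrating over $v\ge0$ gives the upper bound and (c).

If $u-y\ge1$, then $q_k(u-y)/q_k(u)\le(1+y)^ke^{uy}$, which proves (b). Otherwise use $Q(u-y)\le CQ(1)$ and apply that case with $y=u-1$. ∎

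By (E1), (E3) and Lemma 2, an exposed agent $i$ facing the minimal attack trusts an attacker at round $t$ with probability $\asymp q_{k_i}(h(t))$.

### B. Detection Analysis

Put $\tau_t=t/h(t)^2$. The definition of a scale and (2) give a regularity property that we use repeatedly.

**(R)** The quantities $h(t)$, $\tau_t$, $q_k(h(t))$ and $G_i(\tau_t)$ change by bounded factors when $t$ changes by a factor of at most $4$.

Divide time into blocks of integers $I_r=[s_r,s_{r+1})$, where
$$s_0=T_0,\qquad s_{r+1}=s_r+\ell_r,\qquad\ell_r=\lfloor\tau_{s_r}/2\rfloor.$$
With $s=s_r$ and $u=h(s)$, define
$$U_r^+=\{Z(t)\ge\sqrt t\,h(t)-t^{1/3}\text{ for some }t\in I_r\},$$
$$U_r=\Big\{Z(s)\ge\sqrt s\Big(u+\frac{H+4}u\Big)\Big\}\cap\Big\{|B_l(t)-B_l(s)|\le\frac{\sqrt s}u\text{ for all }0\le l\le k,\ t\in I_r\Big\}.$$
The next lemma shows that an error typically lasts for about one block, and that errors in different blocks are weakly dependent.

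**Lemma 3.**

(a) We have $\mathbb P(U_r)\asymp\mathbb P(U_r^+)\asymp q_k(h(s_r))$. On $U_r$, $Z(t)\ge\sqrt t\,h(t)+t^{1/3}$ for all $t\in I_r$.

(b) For any finite set $J$ of blocks, with $\bar q=\sum_{r\in J}q_k(h(s_r))$,
$$\mathbb E\Big(\sum_{r\in J}\mathbb 1_{U_r}\Big)^2\le C(\bar q+\bar q^2).$$

(c) For $1\le l<l'\le k$ and all $t,y>0$,
$$\mathbb P\big(|B_l(t)-B_{l'}(t)|>y\mid U_r\big)\le2e^{-y^2/(4t)}.$$

*Proof.* (a) For $t\in I_r$ we have $t^{1/3}\le\sqrt s/u$ and
$$\sqrt s\,u\le\sqrt t\,h(t)\le\sqrt s\Big(1+\frac1{4u^2}\Big)\Big(u+\frac H{2u}\Big)\le\sqrt s\Big(u+\frac{H+1}u\Big).$$
On $U_r$ we have $Z(t)\ge Z(s)-2\sqrt s/u$. This proves the second claim and shows that $U_r\subseteq U_r^+$.

The two events defining $U_r$ are independent. The first has probability at least $cQ(u)$ by Lemma 2(b). The second has probability at least $c$ by Brownian scaling.

For the upper bound, stop at the first $t$ witnessing $U_r^+$. Then $Z(t)\ge\sqrt s(u-1/u)$. With conditional probability $1/(k+1)$, the motion $B_0$ has the largest increment on $[t,s_{r+1}]$. In that case $Z(s_{r+1})\ge Z(t)\ge\sqrt{s_{r+1}}(u-2/u)$. Hence
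$$\mathbb P(U_r^+)\le(k+1)Q(u-2/u)\le CQ(u).$$

(b) Let $E_s=\{Z(s)\ge\sqrt s\,h(s)\}$, so that $U_r\subseteq E_{s_r}$. Take block starts $s<t$, and put $u=h(s)$, $u'=h(t)$ and $\rho=\sqrt{s/t}$. Splitting the motions at time $s$ gives
$$Z(t)/\sqrt t\le\rho M+\sqrt{1-\rho^2}\,Z'. \tag{5}$$
Here $M=\max_{l\ge1}(B_0(s)-B_l(s))/\sqrt s$, and $Z'$ is a copy of $Z(1)$ independent of the motions up to time $s$.

Call $t$ *far* if $\rho u'^2\le1/(2(k+1)^2)$. On $E_s$, the conditional probability of $E_t$ given the past is at most
$$CQ(u'-\rho M)\le Ce^{\lambda M}Q(u'),\qquad\lambda=(k+1)u'\rho.$$
When $u'-\rho M\le0$, the first bound holds because $Q(0)=1/(k+1)$. For far $t$ we have $\lambda u\le1$ and $\lambda\le u/(2(k+1))$. Lemma 2(c) then yields
$$\mathbb P(E_t\mid E_s)\le CQ(u'). \tag{6}$$

For any $t$, (5) and $u'\ge u$ show that $E_t$ forces one of $\rho(M-u)$ and $\sqrt{1-\rho^2}Z'$ to be at least $u'(1-\rho)/2$. Also $u'^2\le u^2+2H\ln(1/\rho)$, so $u/\rho\ge cu'$. Lemma 2(c) and the Gaussian tail bound give
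$$\mathbb P(E_t\mid E_s)\le C\exp\big(-cu'^2(1-\rho)\big). \tag{7}$$

We sum (7) over the starts $t$ that are not far. If $t\le2s$ is the $j$th start after $s$, then $1-\rho\ge cj/u^2$. These terms sum to at most $C$.

For $j\ge1$, put $u_j=h(2^js)$. The interval $(2^js,2^{j+1}s]$ contains at most $Cu_j^2$ starts. They contribute at most $Cu_j^2e^{-cu_j^2}\le C/u_j^2$. If one of them is not far, then $u_j^2\ge c2^{j/2}$. The sum over $j$ is therefore at most $C$ as well. Expanding the square in (b) and using (6) for the far pairs proves the claim.

(c) Let $\zeta$ be the standard Gaussian vector of normalized Brownian increments between the finitely many times involved. Then $U_r=\{\zeta\in\mathcal K\}$ for a convex set $\mathcal K$, and $B_l(t)-B_{l'}(t)=v^\top\zeta$ with $\|v\|^2=2t$. Therefore
$$\mathbb E\big[e^{\lambda v^\top\zeta}\mathbb 1_{U_r}\big]=e^{\lambda^2t}\,\mathbb P(\zeta+\lambda v\in\mathcal K).$$
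Marginals of log-concave functions are log-concave [10], so the last probability is log-concave in $\lambda$. It is also even, because exchanging $B_l$ and $B_{l'}$ preserves $\mathcal K$ and maps $v$ to $-v$. It is thus largest at $\lambda=0$. Chernoff's bound finishes the proof. ∎

### C. Errors Met by the Nominal Walk

Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov chain that moves from $X_t$ to $X_{t-1}$ according to $\bar W$. It is independent of everything else. Define two events.

- $\mathcal B$: for some $t\ge T_0$, agent $X_t$ errs at $t$.
- $\mathcal B'_T$: this happens for some $t\in[T_0,T]$, and at the largest such $t$, agent $X_t$ trusts a malicious neighbor.

**Lemma 4.** For every attack, $\mathbb E\,\mathrm{Dev}\le2\eta\,\mathbb P(\mathcal B)$ and $\mathbb P(T_f=\infty)\le\mathbb P(\mathcal B)$. For the minimal attack with $x_{\mathcal L}(0)=0$,
$$\mathbb E\,\mathrm{Dev}\ge c\eta\limsup_{T\to\infty}\mathbb P(\mathcal B'_T).$$

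*Proof.* Fix a realization $\omega$ of the run. The *actual walk* starts with law $\nu$ at round $T$ and makes steps with the weights $w_{ij}(t)$ for $t=T,\dots,T_0$. If it steps to $m\in\mathcal M$ at round $t$, it is absorbed and receives $x_m(t)$. Otherwise it receives the initial value at its final position. By (1), its expected payoff is $\nu^\top x_{\mathcal L}(T+1)$.

The actual walk can be coupled with $X$ until it reaches an erring agent. Hence
$$|\nu^\top x_{\mathcal L}(T+1)-\nu^\top x_{\mathcal L}(0)|\le2\eta\,\mathbb P(\mathcal B\mid\omega).$$
If $T_f<\infty$, the legitimate values have a common limit, so the same bound holds for $\mathrm{Dev}$. If $T_f=\infty$, some agent errs infinitely often. The finite, irreducible, aperiodic chain $X$ almost surely visits it at one of those rounds. Then $\mathbb P(\mathcal B\mid\omega)=1$, and the bound is trivial. This proves the first two claims.

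In the last case, $\nu^\top x_{\mathcal L}(T+1)/\eta$ is the absorption probability. On $\mathcal B'_T$, the step from the first erring agent reached is absorbed with probability at least $1/\max\{d+1,\kappa\}$. The reverse Fatou lemma completes the proof. ∎

Define
$$V_t(i)=\mathbb 1_{\{i\in S\}}\frac{q_{k_i}(h(t))}{G_i(t/h(t)^2)},\qquad\Psi=\mathbb E\min\Big\{1,\sum_{t\ge T_0}V_t(X_t)\Big\}. \tag{8}$$
Define $\Psi_{\mathcal L}$ in the same way, with $V_t(i)$ replaced by $q_1(g(t))/G_i(t/g(t)^2)$ for every $i\in\mathcal L$.

Let $\mathcal V_T$ be the set of pairs $(i,r)$ such that $i\in S$ and $X_t=i$ for some $t\in I_r$ with $t\le T$. Put
$$A_T=\sum_{(i,r)\in\mathcal V_T}q_{k_i}(h(s_r)),\qquad A=\lim_{T\to\infty}A_T.$$
Thus $A$ counts each visited agent once per block. Dividing by the Green's function has the same effect.

**Lemma 5.** $\mathbb E\min\{1,A\}\asymp\Psi$.

*Proof.* Fix $T$ and reveal $X$ downward from $T$. Let $t\in I_r$ with $t\le T$. Put $b_t=q_{k_{X_t}}(h(s_r))$ if $X_t\in S$ and this is the first visit to $X_t$ revealed in $I_r$. Put $b_t=0$ otherwise. Then $A_T=\sum b_t$.

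Let $b'_t=b_t\mathbb 1\{\sum_{t'>t}b_{t'}<1\}$ and $A'=\sum b'_t$. Since $b_t\le1$,
$$\min\{1,A_T\}\le A'\le2\min\{1,A_T\}.$$
Define
$$Y_t=\frac{|\{t'\in[t-\ell_r,t]:X_{t'}=X_t\}|}{G_{X_t}(\ell_r)},\qquad R=\sum_tb'_tY_t.$$
Given $X_T,\dots,X_t$, the Markov property shows that $Y_t$ has mean $1$ and second moment at most $2$. Hence $\mathbb ER=\mathbb EA'$. By Cauchy–Schwarz, $R^2\le2\sum b'_tY_t^2$, so $\mathbb ER^2\le4\,\mathbb EA'$.

If $A_T<1$, then $b'=b$. Every visit to $S$ during $[T_0,T]$ is then counted in $R$ through the first revealed visit to the same agent in its block. By (R), $\sum_{t=T_0}^TV_t(X_t)\le CR$ in this case. Consequently,
$$\mathbb E\min\Big\{1,\sum_{t=T_0}^TV_t(X_t)\Big\}\le\mathbb P(A_T\ge1)+C\,\mathbb ER\le C\,\mathbb E\min\{1,A_T\}.$$

Conversely, $8\min\{1,R\}\ge R-R^2/8$, so $\mathbb E\min\{1,R\}\ge\mathbb EA'/16$. A round $t'$ is counted in $R$ at most once per block, and only by blocks with $|s_r-t'|\le\ell_r\le s_r/2$. By (R) there are boundedly many such blocks, and
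$$R\le C\sum_{t'\ge T_0/2}V_{t'}(X_{t'}).$$
Shift the terms with $t'<T_0$ forward by $T_0$ rounds. By stationarity and (R), their sum is stochastically dominated by $C\sum_{t\ge T_0}V_t(X_t)$. Since $\min\{1,\cdot\}$ is subadditive, $\mathbb E\min\{1,R\}\le C\Psi$. Now let $T\to\infty$. ∎

### D. Deviation from Nominal Consensus

**Theorem 1.** Let Assumptions 1–3 hold and let $T_0\ge t_1$.

(a) Both $D(T_0)$ and, for every attack, $\mathbb P(T_f=\infty)$ are at most $C(\Psi+\Psi_{\mathcal L})$.

(b) If the threshold satisfies (4), then
$$c\,\Psi\ \le\ D(T_0)\ \le\ C\big(\Psi+T_0^{-\epsilon}\big).$$

(c) If in addition $S=\mathcal L$ and $g\ge2h$, then $D(T_0)\asymp\Psi$.

*Proof.* (a) Condition on $X$. The probability that $\mathcal E_{X_t}(t)$ fails for some $t\ge T_0$ is at most $C\sum_{t\ge T_0}\exp(-t^{1/20})$. This is at most $C\Psi_{\mathcal L}$, because the first term in the definition of $\Psi_{\mathcal L}$ is at least $cT_0^{-C}$.

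Suppose that none of these events fails. If some $X_t$ trusts an attacker, then by (E1) the event $U_r^+$ occurs for some process $Z_{im}$ and some visited pair $(i,r)$. By Lemma 3(a), this has probability at most $\min\{1,CA\}$. By Lemma 5, its average over $X$ is at most $C\Psi$.

By (E2), any other error gives an event of the same kind for a pair of legitimate neighbors, with $k=1$ and scale $g$. Lemmas 3(a) and 5, applied with these parameters and with $\mathcal L$ in place of $S$, bound its probability by $C\Psi_{\mathcal L}$. Lemma 4 now gives (a).

(b) Since $\sigma^2\le1/4$, condition (4) gives $g(t)^2\ge4(1+\epsilon)\ln t$. Hence $\Psi_{\mathcal L}\le\sum_{t\ge T_0}t^{-1-\epsilon}$, which proves the upper bound.

For the lower bound, use the minimal attack and condition on $X$. For each $i\in S$ fix one malicious neighbor $m$, and let $U_{i,r}$ be the event $U_r$ for $Z_{im}$. The families belonging to different agents $i$ are independent.

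Let $\mathcal C_r$ be the event that, for every $t\ge s_r$, the event $\mathcal E_{X_t}(t)$ holds and
$$|B_{X_tl}(t)-B_{X_tl'}(t)|\le\sqrt t\,g(t)-t^{1/3}$$
for all legitimate neighbors $l,l'$ of $X_t$. Given $U_{i,r}$, this inequality fails at round $t$ with probability at most $Ct^{-1-\epsilon/2}$. This follows from Lemma 3(c) if $X_t=i$, and from independence otherwise. Since $\mathbb P(U_{i,r})\ge cs_r^{-C}$,
$$\mathbb P(\mathcal C_r^c\mid U_{i,r},X)\le C\sum_{t\ge s_r}\big(t^{-1-\epsilon/2}+s_r^Ce^{-t^{1/20}}\big)\le\tfrac12.$$

Let $N=\sum_{(i,r)\in\mathcal V_T}\mathbb 1_{U_{i,r}\cap\mathcal C_r}$. Then $\mathbb E[N\mid X]\ge cA_T$. Dropping $\mathcal C_r$, and using Lemma 3(b) with independence across agents, gives $\mathbb E[N^2\mid X]\le C(A_T+A_T^2)$. By Cauchy–Schwarz,
$$\mathbb P(N>0\mid X)\ge c\min\{1,A_T\}.$$

Suppose that $U_{i,r}\cap\mathcal C_r$ occurs with $(i,r)\in\mathcal V_T$. By Lemma 3(a) and (E3), $X$ meets an erring agent during $[s_r,T]$. By (E2) and $\mathcal C_r$, every erring agent that it meets in this interval trusts an attacker. So $N>0$ implies $\mathcal B'_T$. Lemmas 4 and 5 give $D(T_0)\ge c\Psi$.

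(c) By (2), $G_i(t/h^2)\le2g^2G_i(t/g^2)$. Moreover, $g^2q_1(g)\le Ce^{-g^2/5}\le Cq_{k_i}(h)$ when $g\ge2h$. Hence $\Psi_{\mathcal L}\le C\Psi$, and (a) and (b) apply. ∎

Theorem 1 determines the deviation up to constants. The next result gives a condition for the attacker to control the outcome almost completely.

**Theorem 2.** Let Assumptions 1–3 and (4) hold. Suppose that $S=\mathcal L$ and that $k_i=k$ for all $i$. Put $\bar G=\sum_i\nu_iG_i$. Under the minimal attack, for all initial values, $T_0\ge1$, $s\ge\max\{T_0,t_1\}$ and $T\ge3s$,
$$\mathbb E\big[\eta-\nu^\top x_{\mathcal L}(T+1)\big]\le C\eta\Big(s^{-\epsilon}+\frac{\bar G(\tau_s)}{s\,q_k(h(s))}\Big).$$

*Proof.* The left side is at most $2\eta$ times the probability that the actual walk is not absorbed.

For a legitimate neighbor $l$ and any other neighbor $j$, the difference $\beta_{ij}(t)-\beta_{il}(t)$ is a sum of $2t$ independent terms of range one. Its mean is nonpositive. By Hoeffding's inequality, $i$ drops a legitimate neighbor at $t$ with probability at most $d^2e^{-\xi_t^2/t}\le d^2t^{-1-\epsilon}$. So, outside an event of probability $Cs^{-\epsilon}$, agent $X_t$ keeps all its legitimate neighbors and $\mathcal E_{X_t}(t)$ holds for every $t\ge s$.

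If $i$ keeps all its legitimate neighbors, then $w_{ij}(t)\le\bar W_{ij}$ for all $j\in\mathcal L$, including $j=i$. At such agents the actual walk can follow $X$, surviving a step from $i$ to $j$ with probability $w_{ij}(t)/\bar W_{ij}$. The self-weight strictly decreases with the number of trusted neighbors. Hence a holding step, $X_{t-1}=X_t$, at an agent that also trusts an attacker is absorbed with probability at least some $c_1=c_1(d,\kappa)>0$.

Build the blocks from $s$ instead of $T_0$, and keep those that start before $2s$. There are at most $Ch(s)^2$ of them, and they cover between $s$ and $2s$ rounds. Let $J_i$ be the set of these blocks in which $X$ makes a holding step at $i$. Put $R=\sum_i|J_i|$ and $q=q_k(h(s))$.

By Lemma 3(a), (b) and Cauchy–Schwarz, given $X$, some $U_{i,r}$ with $r\in J_i$ occurs with probability at least $c\min\{1,q|J_i|\}$. This is at least $cq|J_i|$, because $qh(s)^2\le C$. These events are independent over $i$. If $K$ of them occur, (E3) bounds the survival probability by $(1-c_1)^K$ outside the exceptional event. Moreover,
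$$\mathbb E[(1-c_1)^K\mid X]\le e^{-cqR}\le\frac{C}{qR}.$$

Except with probability $e^{-cs}$, the chain makes at least $cs$ holding steps in these blocks. Let $L_{i,r}$ count its visits to $i$ in block $r$. Cauchy–Schwarz then gives $(cs)^2\le R\sum_{i,r}L_{i,r}^2$. Finally, by stationarity,
$$\mathbb E\sum_{i,r}L_{i,r}^2\le2\sum_r\ell_r\bar G(\ell_r)\le Cs\,\bar G(\tau_s).$$
Combining these bounds proves the theorem. ∎

## IV. Case Studies

Condition (4) is assumed in Corollaries 1–3. If $V_t(i)\ge v_t\ge0$ for all $i$ in a set $S'$, then
$$\nu(S')\min\Big\{1,\sum_{t\ge T_0}v_t\Big\}\ \le\ \Psi\ \le\ \sum_{t\ge T_0}\sum_i\nu_iV_t(i). \tag{9}$$
The left inequality follows by applying $\min\{1,\lambda v\}\ge\lambda\min\{1,v\}$, valid for $\lambda\in[0,1]$, to partial sums.

**Corollary 1 (fixed network).** Fix a network with $S\ne\emptyset$, and let $k=\min_{i\in S}k_i$. Then $D(T_0)\to0$ as $T_0\to\infty$ if and only if
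$$\sum_t\frac{h(t)^{2-k}}t\exp\Big(-\frac{k\,h(t)^2}{2(k+1)}\Big)<\infty.$$
In that case $T_f<\infty$ almost surely, and the legitimate values converge to a common limit $z$.

*Proof.* By (2), $G_i(r)$ is of order $r$, with constants that depend on the network. Also, $q_k(u)$ decreases in $k$. The criterion follows from (9) and Theorem 1(b). The bound on $\mathbb P(T_f=\infty)$ in Theorem 1(a) concerns only the trust observations. It therefore applies with arbitrarily late starting rounds, which gives the last claim. ∎

The critical margin on a fixed network is thus $\sigma\sqrt{2(1+1/k)\,t\ln\ln t}$.

**Corollary 2 (all networks).** Let $d\ge4$. Then $D(T_0)\to0$ uniformly over the networks of Assumption 1 if and only if $\sum_tq_1(h(t))<\infty$. For the margin $\sqrt{b\,t\ln t}$ this means $b>4\sigma^2$, and then
$$D(T_0)\le C\big(T_0^{\,1-b/(4\sigma^2)}+T_0^{-\epsilon}\big),$$
where $C$ also depends on $b$.

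*Proof.* Sufficiency follows from $V_t(i)\le q_1(h(t))$.

For necessity, take a family of cubic expanders and attach a legitimate leaf to every vertex. Join one attacker to all the leaves. The legitimate graphs are again expanders. Cheeger's inequality and $\bar W_{ii}\ge1/(d+1)$ give $[\bar W^s]_{ii}\le C/n+e^{-cs}$. Thus $G_i(r)\le C$ for $r\le n$, and $V_t(i)\ge cq_1(h(t))$ at each leaf for $t\le n$.

The leaves have stationary mass at least $c$. If the series diverges, (9) and Theorem 1(b) give $D(T_0)\ge c$ for each $T_0\ge t_1$ once $n$ is large.

For the stated margin, $q_1(h(t))$ is of order $t^{-b/(4\sigma^2)}(\ln t)^{-1/2}$. This gives the criterion and the rate. ∎

**Remark 1.** For fair-coin observations, the criterion is $b>1$. This is exactly the margin in Assumption 3(2) of [1]. The Borel–Cantelli argument in Lemma 6 of [1] drops a factor $1/2$ from an exponent, and as written it covers only $\epsilon>1$. Corollaries 1 and 2 establish the stated constant under our independence assumption.

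We now let the legitimate graph be a ring, a torus of fixed dimension at least two with equal sides, or a member of an expander family of fixed degree. Let $k$ be its degree, and expose every agent. Take
$$h(t)^2=2\theta(1+1/k)\ln t,\qquad\text{so that}\qquad q_k(h(t))\asymp t^{-\theta}(\ln t)^{-k/2}.$$
Put $\theta_c=1/2$ for rings and $\theta_c=1$ otherwise. Constants may now depend on $\theta$ and on the family.

**Corollary 3 (phase transition).**

(a) If $\theta>\theta_c$, then $D(T_0)\to0$ as $T_0\to\infty$, uniformly in $n$. At $\theta=\theta_c$ this holds for tori and expanders, but not for rings.

(b) Let $0<\theta<\theta_c$ and $T_n^*=\big(n(\ln n)^{1-k/2}\big)^{1/\theta}$. For each $n$, $T_f<\infty$ almost surely. As $n\to\infty$:

- if $T_0/T_n^*\to\infty$, then $D(T_0)\to0$;
- if $T_0/T_n^*\to0$, then the minimal attack gives $\mathbb E|z-\eta|\to0$, uniformly over the initial values.

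*Proof.* On a ring or torus of dimension $p$, the standard return estimate is $[\bar W^s]_{ii}\asymp(s+1)^{-p/2}+1/n$. For expanders we use the spectral bound above and (2). For $r\ge2$ we obtain
$$G_i(r)\asymp\gamma(r)+r/n,$$
where $\gamma(r)=\sqrt r$ on rings, $\gamma(r)=\ln r$ in dimension two, and $\gamma(r)=1$ otherwise. Also $\tau_t\asymp t/\ln t$.

(a) Tori and expanders have $k\ge3$, so $\sum_tq_k(h(t))<\infty$ for $\theta\ge1$. On rings, $V_t(i)\le Ct^{-\theta-1/2}(\ln t)^{-1/2}$, with a matching lower bound for $t\le n^2$. This series converges exactly when $\theta>1/2$. Apply (9) and Theorem 1(b).

(b) Corollary 1 gives $T_f<\infty$. By (2) and (9),
$$\Psi\le Cn\,T_0^{-\theta}(\ln T_0)^{1-k/2},$$
which tends to zero when $T_0/T_n^*\to\infty$.

If $T_0/T_n^*\to0$, take $s=\max\{T_0,\lceil T_n^*/\ln n\rceil\}$. Then $\tau_s=n^{1/\theta+o(1)}$, and $\theta<\theta_c$ gives $\bar G(\tau_s)\asymp\tau_s/n$. The bound of Theorem 2 is at most $C\eta\big(s^{-\epsilon}+(s/T_n^*)^\theta\big)$. Let $T\to\infty$ and then $n\to\infty$. ∎

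For $1/2<\theta<1$, a window independent of the size protects every ring, while no such window protects all tori. Slow mixing helps, because it confines the damage from each episode.

**Remark 2.** Theorem 1(a) also permits thresholds below (4) when $n$ is known. Take the threshold and the margin both equal to $\sqrt{2t\ln\min\{t,n\ln t\}}$. By (2),
$$\Psi+\Psi_{\mathcal L}\le2\sum_{t\ge T_0}q_1(h(t))\min\Big\{1,\frac{nh(t)^2}{t}\Big\}\le C\sum_{t\ge T_0}\Big(\frac1{t^2}+\frac1{t(\ln t)^{3/2}}\Big).$$
Thus $D(T_0)\le C/\sqrt{\ln T_0}$ on every network of Assumption 1, while (3) requires only $O(\sqrt{t\ln(n\ln t)})$ attacks by round $t$.

## V. Conclusion

For bounded degrees and independent trust observations, the deviation of the algorithm of [1] is governed by the probability of trusting an attacker, divided by the Green's function over the duration of the error. This single expression gives an iterated-logarithm test on a fixed network and the summability condition uniformly over networks. It also gives different phase transitions on rings and on better connected graphs.

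Our lower bounds use the threshold (4) and the freedom of malicious agents to send false values between attacks. We have not determined the sharp deviation for smaller thresholds, or for attackers that must follow the protocol between attacks.

## References

[1] O. E. Akgün, S. Aydın, S. Gil, and A. Nedić, "Multi-agent trustworthy consensus under random dynamic attacks," arXiv:2504.07189, 2025.

[2] M. Yemini, A. Nedić, A. Goldsmith, and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," arXiv:2103.05464, 2021.

[3] S. Aydın, O. E. Akgün, S. Gil, and A. Nedić, "Multi-agent resilient consensus under intermittent faulty and malicious transmissions," arXiv:2403.17907, 2024.

[4] L. Ballotta, Á. Vékássy, S. Gil, and M. Yemini, "Confidence boosts trust-based resilience in cooperative multi-robot systems," arXiv:2506.08807, 2025.

[5] D. Acemoğlu, G. Como, F. Fagnani, and A. Ozdaglar, "Opinion fluctuations and disagreement in social networks," *Math. Oper. Res.*, vol. 38, 2013.

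[6] S. Athreya, A. Drewitz, and R. Sun, "Random walk among mobile/immobile traps: A short review," arXiv:1703.06617, 2017.

[7] S. B. Yuste, J. J. Ruiz-Lorenzo, and K. Lindenberg, "The target problem with evanescent subdiffusive traps," arXiv:cond-mat/0607655, 2006.

[8] P. Erdős, "On the law of the iterated logarithm," *Ann. of Math.*, vol. 43, 1942.

[9] J. Komlós, P. Major, and G. Tusnády, "An approximation of partial sums of independent RV's, and the sample DF. II," *Z. Wahrsch. Verw. Gebiete*, vol. 34, 1976.

[10] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.
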